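# Learning Quantum States from Corrupted Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a $d$-dimensional quantum state of rank $r$ can be learned from $n$ copies when an adversary has corrupted a fraction $\gamma$ of them. Up to the trivial cap of one, the minimax risk is $\Theta(\gamma+\sqrt{rd/n})$ in trace distance and, for $r\ge2$, $\Theta(\gamma+rd/n)$ in infidelity. Robustness therefore costs only a constant factor in copies, and the error due to corruption does not depend on the dimension. The best earlier guarantee we know for this setting has error $\widetilde O(\gamma\sqrt r)$ and uses single-copy measurements, which need order $d^3$ rather than $d^2$ copies for general states. Our framework, Robust Wishart Tomography (RWT), rests on a stability property of one joint measurement: changing a copy changes the expectation of every trace-norm Lipschitz function of its outcome by $O(1/n)$. The guarantees hold against an adversary who can measure purifications of all the copies, and for every input within quantum Wasserstein distance $\gamma n$ of the clean one.

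## 1 Introduction

Anyone who learns a quantum state from copies of it faces two questions: (1) how few copies are enough? And (2) what can be guaranteed when some copies are faulty or have been tampered with? The first question has been settled for clean data. This paper asks whether one estimator can be optimal for both.

For a classical distribution on $d$ symbols, the histogram is such an estimator. Replacing one sample moves it by at most $1/n$ in total variation. Its error is therefore at most $\gamma+O(\sqrt{d/n})$, even if an adversary inspects the data before replacing $\gamma n$ samples.

The quantum case has no evident counterpart of this argument. Sample-optimal tomography uses $\Theta(rd/\varepsilon^2)$ copies to reach trace distance $\varepsilon$ [13, 16, 19]. It measures the copies jointly, so there is no list of individual outcomes to trim, and its analysis assumes an exact tensor power.

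Measuring the copies separately does produce such a list, but it raises the cost for general states to $\Theta(d^3/\varepsilon^2)$ [3]. Treating the bad copies as corrupted outcomes then gives error $\widetilde O(\gamma\sqrt r)$ [1], which is vacuous for general states once $\gamma$ exceeds about $d^{-1/2}$. One could also measure blocks of copies and take a median. For most blocks to be clean they must have size $O(1/\gamma)$, and such small blocks forfeit the benefit of joint measurement [4, 15].

In this work we show that there is no conflict between the two goals. Our framework, Robust Wishart Tomography (RWT), makes one joint measurement whose outcome is a matrix, adds classical noise, and fits a state to the result. It has three properties.

1. *Copy complexity.* Its error is $O(\gamma+\sqrt{rd/n})$ in trace distance and $O(\gamma+rd/n)$ in infidelity. We give matching lower bounds.
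2. *Dependence on the corruption.* For general states the expected trace distance is at most $\gamma+15d/\sqrt n$, and the coefficient of $\gamma$ is optimal. The learner does not need to know $\gamma$.
3. *Generality.* Corruption adds only $O(\gamma)$ to the expectation of any Lipschitz loss. An analysis of such a loss on clean data thus becomes a robust guarantee.

The main step is an exact splitting of the joint measurement. For any chosen copy, the outcome has the same law as the sum of two outcomes, one from that copy and one from all the others. This holds for arbitrary entangled inputs, and it reduces the influence of a copy to a Gaussian calculation.

### 1.1 Related Works

Sample-optimal tomography is due to O'Donnell and Wright [16] and Haah et al. [13], with the tight lower bound in [19]. Pelecanos, Spilecki, Tang and Wright [17] obtained infidelity $O((rd+\log(1/\delta))/n)$ by random purification. Our measurement is an unnormalized pretty good measurement of the kind studied in [13, 17]. We claim no novelty for that construction or for the rates at $\gamma=0$. Our contribution is the stability theorem and the robust rates.

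The closest work is that of Aliakbarpour, Braverman, Chia and Liu [1]. Their adversary changes a fraction $\gamma$ of the *outcomes* of non-adaptive single-copy measurements, and they show that the optimal error is $\widetilde\Theta(\gamma\sqrt r)$. Their upper bound also applies to replaced copies. Their lower bound does not, because it needs the adversary to act after the measurement.

Other work relaxes independence. Fawzi et al. [9] treat general correlated inputs with a polynomial overhead in copies. Zambrano [20] learns the average of adaptively prepared states at the single-copy rate. De Palma et al. [5] study testing with non-identical copies. To our knowledge, the minimax rate of tomography under adaptive or Wasserstein corruption of the copies was not known.

We use the Wasserstein distance of De Palma, Marvian, Trevisan and Lloyd [6], together with their notion of a Lipschitz observable. The fitting step is minimum distance estimation [8], and our fidelity loss is in the spirit of test-based Hellinger estimators [2].

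## 2 Preliminaries

### 2.1 Problem Setup

Let $d\ge2$ and $\gamma\in[0,1]$. A *state* is a positive semidefinite matrix of trace one. The target is a state $\rho$ on $\mathbb C^d$ of rank at most $r\le d$, and the clean input is $\tau=\rho^{\otimes n}$.

A *measurement* is a positive semidefinite matrix-valued measure $M$ of total mass $I$. On input $\omega$ its outcome has law $\operatorname{tr}(\omega M(\cdot))$. We write $\mathbb E_\omega$ for the corresponding expectation and $\operatorname{tr}_S$ for the partial trace over the copies in $S$.

We use the operator norm $\|\cdot\|$, the trace norm $\|\cdot\|_1$, and the norm $\|\cdot\|_{(k)}$ given by the sum of the $k$ largest singular values. Trace distance and fidelity are
$$D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1 .$$
A real function of Hermitian matrices is called *Lipschitz* if it is 1-Lipschitz in the trace norm.

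The learner receives a state $\omega$ on $(\mathbb C^d)^{\otimes n}$ from one of three models.

**(A) Adaptive replacement.** There are positive semidefinite matrices $\tau_S,\omega_S$, indexed by sets $S\subseteq[n]$ with $|S|\le\gamma n$, such that
$$\tau=\sum_S\tau_S,\qquad \omega=\sum_S\omega_S,\qquad \operatorname{tr}_S\tau_S=\operatorname{tr}_S\omega_S .$$
This covers an adversary who holds a purification of all the copies, measures it to choose $S$, and then acts arbitrarily on $S$ and its own memory. For diagonal states it is the strong contamination model of robust statistics [7].

**(B) Wasserstein corruption.** We have $\|\omega-\tau\|_{W_1}\le\gamma n$, where, following [6],
$$\|E\|_{W_1}=\frac12\min\Big\{\sum_{i=1}^n\|E_i\|_1:\ E=\sum_iE_i,\ E_i=E_i^\dagger,\ \operatorname{tr}_iE_i=0\Big\}.$$
Changing one tensor factor at a time gives
$$\|\sigma^{\otimes n}-\rho^{\otimes n}\|_{W_1}\le nD(\sigma,\rho). \tag{1}$$
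So this model also allows every copy to be slightly wrong.

**(C) Coherent defects.** There is a purification $\psi$ of $\rho$ such that $\omega$ has an extension supported on the span of the product vectors that equal $\psi$ in at least $(1-\gamma)n$ positions. These are the almost i.i.d. states of Renner [18], in which the defective positions may be in superposition.

In all three models the measuring device is trusted.

### 2.2 The Wishart Measurement

Let $\mu_N$ be the law of $GG^\dagger$, where $G\in\mathbb C^{d\times N}$ has independent standard complex Gaussian entries. Each column $g$ satisfies $\mathbb E\,gg^\dagger=I$ and $\mathbb E(gg^\dagger)^2=(d+1)I$. Hence $V\sim\mu_m$ satisfies
$$\mathbb EV=mI,\qquad \mathbb EV^2=m(m+d)I. \tag{2}$$

**Definition 1 (Wishart Measurement).** Let $n\ge0$ and $N\ge1$, with $N\ge d$ or $n\le1$. Put $K=\int X^{\otimes n}\mu_N(dX)$ and
$$M_{n,N}(dX)=K^{-1/2}X^{\otimes n}K^{-1/2}\,\mu_N(dX).$$

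If $N\ge d$, then $X$ is almost surely positive definite, so $K$ is invertible. For $n\le1$ we have
$$M_{0,m}(dV)=\mu_m(dV),\qquad M_{1,m}(dV)=\frac Vm\,\mu_m(dV).$$
Thus $M_{n,N}$ is a measurement, and it is invariant under permutations of the copies. The following identity extends the classical Wishart Laplace transform [11].

**Lemma 1 (Laplace Transform).** *For Hermitian $\Theta\prec I$ and $\Gamma=(I-\Theta)^{-1}$,*
$$\int e^{\operatorname{tr}\Theta X}M_{n,N}(dX)=(\det\Gamma)^N\,\Gamma^{\otimes n}.$$

*Proof.* Multiplying the density of a column $g$ by $e^{g^\dagger\Theta g}$ gives $\det\Gamma$ times the density of $\Gamma^{1/2}g$. Therefore
$$\int e^{\operatorname{tr}\Theta X}X^{\otimes n}\mu_N(dX)=(\det\Gamma)^N(\Gamma^{1/2})^{\otimes n}K(\Gamma^{1/2})^{\otimes n}.$$
By unitary invariance of $\mu_N$, the matrix $K$ commutes with $(e^{itH})^{\otimes n}$ for every Hermitian $H$. Differentiating in $t$, it commutes with $\sum_jH^{(j)}$, where $H^{(j)}$ acts on copy $j$. It therefore commutes with $(e^H)^{\otimes n}$. Take $e^H=\Gamma^{1/2}$ and multiply the display by $K^{-1/2}$ on both sides. ∎

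**Lemma 2 (Splitting).** *Let $n=\sum_jn_j$ and $N=\sum_jN_j$, with $M_{n,N}$ and every $M_{n_j,N_j}$ defined. Divide the copies into blocks of sizes $n_j$, measure block $j$ with $M_{n_j,N_j}$, and add the outcomes. The resulting measurement is $M_{n,N}$.*

*Proof.* By Lemma 1, its Laplace transform is
$$\bigotimes_j(\det\Gamma)^{N_j}\Gamma^{\otimes n_j}=(\det\Gamma)^N\Gamma^{\otimes n}.$$
On each input state, the two outcome laws thus have the same finite Laplace transform near zero, so they coincide. ∎

## 3 Robust Wishart Tomography

This section describes the framework and proves its two robustness properties. Sections 4 and 5 apply them to specific losses.

### 3.1 The RWT Framework

RWT has a *measurement* step, a *smoothing* step and a *fitting* step. Only the first is quantum, and it depends on neither $r$ nor $\gamma$.

> **Algorithm 1: RWT framework**
>
> **Input:** $n$ copies, an integer $m\ge d$, a rank bound $r$, and a loss $L(Y,\sigma)$.
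>
> 1. Measure all the copies with $M_{n,d}$, obtaining $X_0\succeq0$.
> 2. Draw $V\sim\mu_m$ independently. Set $N=d+m$, $X=X_0+V$ and $Y=(X-NI)/n$.
>
> **Output:** a minimizer $\widehat\rho$ of $L(Y,\sigma)$ over states $\sigma$ of rank at most $r$.

By Lemma 2, $X$ is the outcome of $M_{n,N}$. The matrix $Y$ plays the role of the histogram.

### 3.2 Main Results: Robustness of RWT

Throughout, let $\kappa=\sqrt{1+d/m}\le\sqrt2$.

**Theorem 1 (Robustness Property of RWT).** *In models (A) and (B), every Lipschitz function $f$ satisfies*
$$|\mathbb E_\omega f(Y)-\mathbb E_\tau f(Y)|\le2\kappa\gamma .$$

The classical histogram satisfies the same inequality with $\kappa=1$. To prove Theorem 1, we first bound the effect of a single copy.

**Lemma 3 (Influence of One Copy).** *If $h$ is Lipschitz and $V\sim\mu_m$, then*
$$\big\|\mathbb E[(V/m-I)\,h(V)]\big\|\le\kappa .$$

*Proof.* We use a scaling form of Wishart integration by parts (compare [14]). Fix a unit vector $u$ and let $A_t=I+(t-1)uu^\dagger$. Replacing $G$ by $A_tG$ multiplies the Gaussian row $u^\dagger G$ by $t$, so
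$$\mathbb E\,h(A_tVA_t)=\mathbb E\Big[h(V)\,t^{-2m}e^{(1-t^{-2})u^\dagger Vu}\Big].$$
Since $h$ grows at most linearly, we may differentiate the right side under the expectation. Its derivative at $t=1$ is $2\mathbb E[h(V)(u^\dagger Vu-m)]$.

For the left side, note that
$$\|A_tVA_t-V\|_1\le2|t-1|\,\|Vu\|_2+(t-1)^2u^\dagger Vu .$$
The derivative is therefore at most $2\mathbb E\|Vu\|_2$ in absolute value. By (2),
$$\big|\mathbb E[h(V)(u^\dagger Vu-m)]\big|\le\sqrt{m(m+d)}=m\kappa .$$
The matrix in the statement is Hermitian, so maximizing over $u$ proves the claim. ∎

*Proof of Theorem 1.* The function $\phi(X)=nf((X-NI)/n)$ is Lipschitz. For $0\le j\le n$, put $H_j=\int\phi\,dM_{j,N}$, so that $n\,\mathbb E_\omega f(Y)=\operatorname{tr}(\omega H_n)$.

For $j\ge1$, Lemma 2 gives
$$H_j=\int M_{j-1,d}(dX)\otimes\mathbb E\Big[\frac Vm\,\phi(X+V)\Big],\qquad H_{j-1}=\int M_{j-1,d}(dX)\,\mathbb E\,\phi(X+V).$$
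Hence
$$H_j-H_{j-1}\otimes I=\int M_{j-1,d}(dX)\otimes B(X),\qquad B(X)=\mathbb E[(V/m-I)\phi(X+V)].$$
Lemma 3 gives $-\kappa I\preceq B(X)\preceq\kappa I$ for every $X$. Since $M_{j-1,d}$ is positive and has total mass $I$,
$$\|H_j-H_{j-1}\otimes I\|\le\kappa .$$
By telescoping and permutation invariance, every $S\subseteq[n]$ satisfies
$$\|H_n-H_{n-|S|}\otimes I_S\|\le\kappa|S|, \tag{3}$$
where $H_{n-|S|}$ acts on the copies outside $S$.

If $\operatorname{tr}_SE=0$, then $\operatorname{tr}[(H_{n-|S|}\otimes I_S)E]=0$. Thus (3) implies
$$|\operatorname{tr}(H_nE)|\le\kappa|S|\,\|E\|_1 .$$
In model (A), apply this to each $E=\omega_S-\tau_S$, whose trace norm is at most $2\operatorname{tr}\tau_S$. In model (B), apply it to each term $E_i$ of an optimal decomposition, with $S=\{i\}$. In both cases summation gives $|\operatorname{tr}H_n(\omega-\tau)|\le2\kappa\gamma n$. ∎

**Remark 1.** By (1), model (B) contains $(1-\gamma)\rho^{\otimes n}+\gamma\sigma^{\otimes n}$ for every $\sigma$. The whole sample may thus be replaced with probability $\gamma$, which is why we state guarantees for this model in expectation. The other two models admit exponential tail bounds, which follow from the next result.

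**Theorem 2 (Concentration under Corruption).** *Let $\Theta$ be Hermitian with $\|\Theta\|\le\theta\le1/2$, and put*
$$\Lambda(\Theta)=\log\mathbb E_\omega e^{\,n\operatorname{tr}\Theta(Y-\rho)}.$$
*In model (A),*
$$\Lambda(\Theta)\le2n\operatorname{tr}(\rho\Theta^2)+N\operatorname{tr}\Theta^2+3\theta\gamma n. \tag{4}$$
*In models (A) and (C),*
$$\Lambda(\Theta)\le6n\operatorname{tr}(\rho\Theta^2)+N\operatorname{tr}\Theta^2+2\gamma n. \tag{5}$$

*Proof.* Let $\Gamma=(I-\Theta)^{-1}$. We have $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, so Lemma 1 gives
$$\Lambda(\Theta)\le N\operatorname{tr}\Theta^2-n\operatorname{tr}(\rho\Theta)+\log\operatorname{tr}(\omega\Gamma^{\otimes n}). \tag{6}$$
We also have $\Gamma\preceq I+\Theta+2\Theta^2$ and $(\Gamma-I)^2\preceq4\Theta^2$.

*Model (A).* The spectrum of $\Gamma$ lies in $[(1+\theta)^{-1},(1-\theta)^{-1}]$. Bounding the factors in $S$ and using $\operatorname{tr}_S\omega_S=\operatorname{tr}_S\tau_S$, we get
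$$\operatorname{tr}(\omega_S\Gamma^{\otimes n})\le\Big(\frac{1+\theta}{1-\theta}\Big)^{|S|}\operatorname{tr}(\tau_S\Gamma^{\otimes n})\le e^{3\theta\gamma n}\operatorname{tr}(\tau_S\Gamma^{\otimes n}).$$
Sum over $S$ and use
$$\operatorname{tr}(\tau\Gamma^{\otimes n})=(\operatorname{tr}\rho\Gamma)^n\le\exp\big(n\operatorname{tr}\rho\Theta+2n\operatorname{tr}\rho\Theta^2\big).$$
Together with (6) this proves (4), which implies (5).

*Model (C).* Let $P=\psi\psi^\dagger$ and $Q=I-P$, and let $\Gamma'=\Gamma\otimes I$ act on one copy and its purifying system. We have $\|\Gamma'\|\le2$ and
$$\|Q\Gamma'\psi\|_2^2\le\operatorname{tr}\rho(\Gamma-I)^2\le4\operatorname{tr}\rho\Theta^2 .$$
For $x=\alpha\psi+y$ with $y\perp\psi$, the inequality $2ab\le a^2+b^2$ gives
$$x^\dagger\Gamma'x\le|\alpha|^2\big(\operatorname{tr}\rho\Gamma+\|Q\Gamma'\psi\|_2^2\big)+3\|y\|_2^2 .$$
Thus $\Gamma'\preceq aP+3Q$, where $a=1+\operatorname{tr}\rho\Theta+6\operatorname{tr}\rho\Theta^2\in[1/2,3]$.

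Tensor powers preserve this order. The extension of $\omega$ is supported on sectors with at most $\gamma n$ factors $Q$, so
$$\operatorname{tr}(\omega\Gamma^{\otimes n})\le\max_{j\le\gamma n}a^{n-j}3^j\le a^n6^{\gamma n}.$$
Substituting this in (6), with $\log a\le a-1$ and $\log 6<2$, proves (5). ∎

## 4 Example I: Learning in Trace Distance

From now on let $k=\min\{2r,d\}$. For trace distance we run Algorithm 1 with
$$L(Y,\sigma)=\|Y-\sigma\|_{(k)}.$$

**Theorem 3 (Performance in Trace Distance).** *Take $m=d$, or any $m\ge d$ with $Nk\le2n$.*

1. *In models (A) and (B),* $\ \mathbb E_\omega D(\widehat\rho,\rho)\le3\gamma+34\sqrt{rd/n}$.
2. *In model (A), for every $t>0$, with probability at least $1-e^{-t}$,*
$$D(\widehat\rho,\rho)\le6\gamma+8\sqrt{(18rd+t)/n}.$$
3. *If $r=d$ and $m=\max\{d,\lfloor n/d\rfloor\}$, then in models (A) and (B),*
$$\mathbb E_\omega D(\widehat\rho,\rho)\le\gamma+15d/\sqrt n .$$

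In particular, $O(rd/\gamma^2)$ copies give error $O(\gamma)$. The proof needs a standard net.

**Lemma 4.** *There is a set $\mathcal N$ of at most $9^{4kd}\le e^{9kd}$ Hermitian matrices, each with $\|O\|\le1$ and $\operatorname{tr}O^2\le k$, such that every Hermitian $A$ satisfies*
$$\|A\|_{(k)}\le2\max_{O\in\mathcal N}\operatorname{tr}(OA).$$

*Proof.* We have $\|A\|_{(k)}=\max\operatorname{Re}\operatorname{tr}(C^\dagger AB)$, where $B$ and $C$ range over the operator-norm unit ball of $\mathbb C^{d\times k}$. This ball has a $1/4$-net of size at most $9^{2kd}$. Moving $B$ and $C$ to net points changes the value by at most $\|A\|_{(k)}/2$. Let $\mathcal N$ consist of the matrices $(BC^\dagger+CB^\dagger)/2$ with $B,C$ in the net. ∎

*Proof of Theorem 3.* The matrix $\widehat\rho-\rho$ has rank at most $k$, and $\rho$ is feasible in the fitting step. Hence
$$D(\widehat\rho,\rho)=\tfrac12\|\widehat\rho-\rho\|_{(k)}\le\|Y-\rho\|_{(k)}. \tag{7}$$
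For $O\in\mathcal N$ and $0<\theta\le1/2$, inequality (4) gives, in model (A),
$$\Lambda(\theta O)\le\theta^2(2n+Nk)+3\theta\gamma n. \tag{8}$$
On the clean input we may take $\gamma=0$. Lemma 4 and Jensen's inequality then give
$$\mathbb E_\tau\|Y-\rho\|_{(k)}\le\frac2{\theta n}\log\sum_{O\in\mathcal N}e^{\Lambda(\theta O)}\le2\theta\Big(2+\frac{Nk}n\Big)+\frac{18kd}{\theta n}. \tag{9}$$
All three claims are trivial if $9kd>n$. We therefore assume $9kd\le n$, in which case every permitted choice of $m$ satisfies $Nk\le2n$.

*Part 1.* With $\theta=\frac32\sqrt{kd/n}$, the right side of (9) is at most $24\sqrt{kd/n}$. The function $Y\mapsto\|Y-\rho\|_{(k)}$ is Lipschitz, so Theorem 1 yields
$$\mathbb E_\omega\|Y-\rho\|_{(k)}\le2\kappa\gamma+24\sqrt{kd/n}. \tag{10}$$
Now use (7), $\kappa\le\sqrt2$ and $k\le2r$.

*Part 2.* Put $b=9kd+t$. The claim is trivial if $b>n$. Otherwise take $\theta=\frac12\sqrt{b/n}$. By (8), Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
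$$\max_{O\in\mathcal N}\operatorname{tr}O(Y-\rho)\le3\gamma+4\theta+\frac b{\theta n}=3\gamma+4\sqrt{b/n}.$$
Lemma 4 and (7) finish this part.

*Part 3.* Here $\widehat\rho$ is a state nearest to $Y$ in trace norm. Write $Y=Y_+-Y_-$ for the positive and negative parts. Comparing with $Y_+/\operatorname{tr}Y_+$, or with any state if $Y_+=0$, gives
$$\|Y-\widehat\rho\|_1\le2\operatorname{tr}Y_-+|\operatorname{tr}Y-1|.$$
We bound both terms for an arbitrary input. Since $X_0\succeq0$, we have $nY\succeq V-mI-dI$. By (2) and $m\le n/d$,
$$\mathbb E\|V-mI\|_1\le\sqrt{d\,\mathbb E\operatorname{tr}(V-mI)^2}=\sqrt{md^3}\le d\sqrt n .$$
Thus $\mathbb E_\omega\operatorname{tr}Y_-\le d/\sqrt n+d^2/n$.

Next, Lemma 1 with scalar $\Theta$ shows that $\operatorname{tr}X$ is a Gamma variable whose mean and variance are both $Nd+n\le3n$. Thus $\mathbb E_\omega|\operatorname{tr}Y-1|\le\sqrt{3/n}$.

Finally, $m\ge n/(2d)$ gives $\kappa\le1+d^2/n$. Combining these bounds with (10) and the triangle inequality,
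$$\mathbb E_\omega D(\widehat\rho,\rho)\le\gamma+\frac{13d}{\sqrt n}+\frac{2d^2}n+\frac{\sqrt3}{2\sqrt n}\le\gamma+\frac{15d}{\sqrt n}. \qquad ∎$$

**Remark 2 (Distributed Implementation).** Suppose the copies are held by $\ell$ machines, where $2\le\ell\le n/(rd)$. Each machine measures its own $n_j$ copies with $M_{n_j,d}$ and reports one matrix. By Lemma 2, the sum of the reports has the law of $X$ with $N=\ell d$, and $Nk\le2n$. Parts 1 and 2 therefore hold however the corrupted copies are spread over the machines. In particular, joint measurements on $O(rd)$ copies suffice.

**Remark 3 (Corrupted Copies versus Corrupted Outcomes).** Let $n\ge12d$ and measure each copy separately with $M_{1,1}$. By Lemma 2, this implements RWT with $N=n$. Taking $\theta=\sqrt{3d/n}$ in (9) and applying Theorem 1 and (7) gives
$$\mathbb E_\omega D(\widehat\rho,\rho)\le3\gamma+42r\sqrt{d/n}$$
in models (A) and (B). So the factor $\sqrt r$ that is necessary for corrupted outcomes [1] disappears for corrupted copies, even with non-adaptive single-copy measurements.

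## 5 Example II: Learning in Fidelity

Fidelity is more sensitive to small eigenvalues, and its optimal rate does not follow from Theorem 3. We use a loss that discounts each test observable by its second moment:
$$L(Y,\sigma)=\max_{O\in\mathcal O_k}\Big\{\operatorname{tr}O(Y-\sigma)-\operatorname{tr}(\sigma O^2)\Big\}. \tag{11}$$
Here $\mathcal O_k$ is the set of Hermitian matrices of rank at most $k$ and operator norm at most one. This loss is nonnegative and Lipschitz in $Y$.

**Theorem 4 (Performance in Fidelity).** *Run Algorithm 1 with $m=d$ and the loss (11). There is an absolute constant $C$ with the following properties.*

1. *In models (A) and (C), for every $t>0$, with probability at least $1-e^{-t}$,*
$$1-F(\widehat\rho,\rho)\le C\Big(\gamma+\frac{rd+t}n\Big).$$
2. *In models (A) and (B),* $\ \mathbb E_\omega[1-F(\widehat\rho,\rho)]\le12\gamma+Crd/n$.

Part 1 recovers the optimal clean guarantee of [17] with an additive $O(\gamma)$. We first relate the loss to fidelity.

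**Lemma 5.** *For states $\rho,\sigma$ of rank at most $r$ and any Hermitian $Y$,*
$$1-F(\rho,\sigma)\le2L(Y,\rho)+2L(Y,\sigma).$$

*Proof.* The supports of $\rho$ and $\sigma$ span a space of dimension at most $k$. By the theorem of Fuchs and Caves [10], this space has an orthonormal basis in which the diagonal entries $p_a$ of $\rho$ and $q_a$ of $\sigma$ satisfy $F(\rho,\sigma)=\sum_a\sqrt{p_aq_a}$.

Let $O\in\mathcal O_k$ be diagonal in this basis with entries $(p_a-q_a)/(2(p_a+q_a))$, and zero on the orthogonal complement. Using $O$ in $L(Y,\sigma)$ and $-O$ in $L(Y,\rho)$, we get
$$L(Y,\rho)+L(Y,\sigma)\ge\operatorname{tr}O(\rho-\sigma)-\operatorname{tr}\big((\rho+\sigma)O^2\big)=\frac14\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}.$$
The last sum is at least $\sum_a(\sqrt{p_a}-\sqrt{q_a})^2=2(1-F(\rho,\sigma))$. ∎

*Proof of Theorem 4.* Lemma 5 and the fitting step give
$$1-F(\widehat\rho,\rho)\le4L(Y,\rho). \tag{12}$$
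Fix $t>0$, and put
$$A=Y-\rho,\qquad s=4\gamma+\frac{21kd+2t}n .$$

*A finite family of tests.* Let $\Pi$ be the projection onto the kernel of $\rho$, and let $T$ be the real vector space of Hermitian $O$ with $\Pi O\Pi=0$. Its dimension is at most $2rd$, and its elements have rank at most $k$. Equip $T$ with the norm
$$|O|_s=\max\Big\{\|O\|,\sqrt{\operatorname{tr}(\rho O^2)/s}\Big\}.$$
Take a $1/2$-net of its unit ball with at most $5^{2rd}$ points. Let $\mathcal T$ be the union of this net and $\{\Pi O\Pi:O\in\mathcal N\}$. Then $|\mathcal T|\le2\cdot9^{4kd}\le e^{10kd}$, and every $O\in\mathcal T$ satisfies
$$\|O\|\le1,\qquad\operatorname{tr}O^2\le k,\qquad\operatorname{tr}(\rho O^2)\le s. \tag{13}$$
Let $Z=\max_{O\in\mathcal T}\operatorname{tr}(OA)$. The two nets give
$$\operatorname{tr}(OA)\le2Z|O|_s\ \text{ for all }O\in T,\qquad \|\Pi A\Pi\|_{(k)}\le2Z .$$

*From the tests to the loss.* Take any $O\in\mathcal O_k$ and put $v=\operatorname{tr}(\rho O^2)$. The matrix $O_1=O-\Pi O\Pi$ lies in $T$ and satisfies $\|O_1\|\le2$. Since $O_1\rho=O\rho$, it also satisfies $\operatorname{tr}(\rho O_1^2)=v$. Hence
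$$\operatorname{tr}(OA)-v\le2Z\big(2+\sqrt{v/s}\big)+2Z-v\le6Z+Z^2/s .$$
Maximizing over $O$ gives
$$L(Y,\rho)\le6Z+Z^2/s. \tag{14}$$

*Part 1.* By (5), (13) and $N=2d$, every $O\in\mathcal T$ satisfies
$$\Lambda(O/2)\le\tfrac32ns+\tfrac12kd+2\gamma n .$$
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$Z\le3s+4\gamma+\frac{21kd+2t}n=4s .$$
Then (14) gives $L(Y,\rho)\le40s$, and (12) proves the claim.

*Part 2.* Apply the last tail bound to the clean input, with $\gamma=0$, and integrate over $t$. This gives
$$\mathbb E_\tau L(Y,\rho)\le40(21kd+2)/n .$$
By Theorem 1, passing from $\tau$ to $\omega$ adds at most $2\sqrt2\,\gamma$. The claim follows from (12). ∎

## 6 Lower Bounds

Define the minimax risk as the infimum, over all measurements with state-valued outputs, of the worst expected error over $\rho$ and its permitted corruptions.

**Theorem 5 (Minimax Rates).** *Up to absolute constant factors:*

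1. *In models (A) and (B), the minimax risk in trace distance is $\min\{1,\gamma+\sqrt{rd/n}\}$.*
2. *For $r\ge2$, in each of models (A), (B) and (C), the minimax risk in infidelity is $\min\{1,\gamma+rd/n\}$.*

*Moreover, in model (B) with $\gamma\le1/2$, the minimax risk in trace distance is at least $\gamma$.*

*Proof.* The upper bounds follow from Theorems 3 and 4. For the lower bounds it is enough to treat the sampling and corruption terms separately.

*Sampling term.* We use the result of Scharnhorst, Spilecki and Wright [19]. There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, learning every state of rank at most $r$ to trace distance $\varepsilon$ with probability $0.99$ requires $n\ge c\,rd/\varepsilon^2$ clean copies. By Markov's inequality, the risk in trace distance is $\Omega(\min\{1,\sqrt{rd/n}\})$. Since $1-F\ge D^2/2$, the risk in infidelity is $\Omega(\min\{1,rd/n\})$.

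*Corruption term.* If $\gamma n<12$, the sampling term is already $\Omega(\gamma)$. So assume $\gamma n\ge12$, and take states with $D(\rho_0,\rho_1)=\gamma/2$. We show that in each model they have corruptions within trace distance $1/2$ of each other. In model (B), (1) shows that $\rho_1^{\otimes n}$ is a corruption of both.

For models (A) and (C), write $\rho_0-\rho_1=\frac\gamma2(\sigma_1-\sigma_0)$ with states $\sigma_0,\sigma_1$, and put $p=\gamma/(2+\gamma)$. Then
$$(1-p)\rho_0+p\sigma_0=(1-p)\rho_1+p\sigma_1=:\xi .$$
When the target is $\rho_j$, the adversary selects each copy independently with probability $p$. It replaces the selected copies by $\sigma_j$, unless more than $\gamma n$ were selected, in which case it does nothing. Both models permit this attack.

By the Chernoff bound, the exceptional case has probability at most $e^{-\gamma n/6}\le e^{-2}$. Both inputs are therefore within trace distance $e^{-2}<1/4$ of $\xi^{\otimes n}$.

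In every model, then, the two output laws of any learner share mass at least $1/2$. Taking $\rho_0,\rho_1$ pure and using the triangle inequality gives risk at least $\gamma/8$ in trace distance.

For infidelity, take
$$\rho_0=\operatorname{diag}(1,0,\dots,0),\qquad\rho_1=\operatorname{diag}(1-\gamma/2,\gamma/2,0,\dots,0),$$
so that $1-F(\rho_0,\rho_1)\ge\gamma/4$. Since $\sqrt{1-F}$ is a metric, the infidelities of any output to these two states sum to at least $\gamma/8$. The risk is thus at least $\gamma/32$.

*The coefficient of $\gamma$.* Take pure states $\rho_0,\rho_1$ at trace distance $2\gamma$. By (1), the input $((\rho_0+\rho_1)/2)^{\otimes n}$ is permitted in model (B) for both. On this input, the expected distances of the output to $\rho_0$ and $\rho_1$ sum to at least $2\gamma$. ∎

## 7 Conclusions

We determined the minimax rates of quantum state learning from adversarially corrupted copies, in trace distance for every rank and in infidelity for rank at least two. In both cases the rate is the optimal clean rate plus $\Theta(\gamma)$. The reason is that the Wishart measurement splits exactly across copies, which makes its outcome as stable as a classical histogram up to a factor of $\sqrt2$. Our guarantees concern accuracy and copy complexity. We have not analyzed running time, in particular for the fitting step of Section 5.
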